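# Training the Opening Network: Convergence on Random Images and Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morphology neural networks with one layer of weights have learning rules that provably converge. Davidson and Hummer left convergence open for the opening network, which is an erosion followed by a dilation with the same template. We give a one-pass rule that learns every translation-invariant erosion–dilation cascade from polynomially many exact examples. The inputs must come from a class of random images that includes log-concave white noise and, for large enough windows, attractive Gaussian Markov fields. No nondegeneracy is required of the templates. For an opening the rule reads only the outputs, and on suitable white noise it recovers the template exactly. Openings with variant templates in general position can also be learned on log-concave white noise, by a larger network. Some hypothesis on the data is necessary: unless NP = RP, no polynomial-time rule finds a polynomial-size opening template with perfect recall of arbitrary training pairs. Finally, under a standard assumption on local pseudorandom generators, variant networks with three layers cannot be learned in polynomial time, even with Gaussian white noise inputs and randomly perturbed weights.

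## 1. Introduction

Morphology neural networks replace the sums and products of a classical network by maxima and sums. One layer with an invariant template $t$ computes the dilation $d(x)=\max_u[a(x-u)+t(u)]$. Davidson and Hummer [9] showed how to train such a layer. From pairs $(a^k,d^k)$ one forms

$$\hat t(v)=\min_{k,x}\,[d^k(x+v)-a^k(x)], \tag{1.1}$$

and the resulting weights recall every training pair.

Most filters of mathematical morphology need more than one layer. The basic example is the *opening*,

$$d(x)=\max_u\min_v\,[a(x-u+v)-t(v)+t(u)]. \tag{1.2}$$

Here the input to the dilation is hidden, so (1.1) cannot be used. Davidson and Hummer proposed cascades as a next subject of study. They pointed out that a rule for the opening [10] had converged in experiments, but that no proof was known.

Later work has mostly used gradient descent, often on smoothed layers [15], [18]. Openings remain difficult for these methods [4], and Blusseau [6] describes obstacles to backpropagation through several morphological layers. Fotopoulos and Maragos [12] ask whether shallow min-max-plus networks can be trained reliably, and study the question experimentally. We know of no earlier rule for (1.2) with a polynomial guarantee.

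Our main result is that (1.1) has a two-layer counterpart that is just as simple:

$$\hat t(v)=\min_{k}\ \min_{x\text{ a peak of }d^k}\,[d^k(x+v)-d^k(x)]. \tag{1.3}$$

A peak is a local maximum, with ties broken lexicographically. The idea that local maxima of a dilated image bound the template comes from blind tip estimation in scanned probe microscopy; see Villarrubia [20]. We prove that on random images this bound becomes accurate at a polynomial rate, uniformly over all templates. We also establish limits on what any rule can do. All training outputs are assumed exact.

1. On the regular random images defined in Section 2, a rule of the form (1.3) learns every invariant erosion–dilation cascade (Theorem 1). On suitable white noise it recovers an opening template exactly, up to the shifts that leave the opening unchanged (Theorem 2).
2. The generalized opening network of [9], with a variant template in general position, can be learned in polynomial time on log-concave white noise. The learner returns a larger two-layer network (Theorem 3).
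3. On arbitrary data, perfect recall by an invariant opening is intractable unless NP = RP. Prediction is at least as hard as learning formulas in disjunctive normal form (DNF) (Theorem 4).
4. Under a standard cryptographic assumption, variant networks with three layers cannot be learned efficiently, even with Gaussian white noise inputs and randomly perturbed weights (Theorem 5).

Section 2 describes the networks and the random images. Section 3 develops the theory of peaks. Section 4 applies it to learning and gives the lower bounds, and Section 5 lists some remaining questions.

## 2. Templates, cascades and random images

An *image* is a function $a:\mathbb Z^m\to\mathbb R$. An *invariant template* is a function $t:\mathbb Z^m\to\mathbb R\cup\{-\infty\}$ whose support $\{v:t(v)>-\infty\}$ is finite and nonempty. It is *flat* if it vanishes on its support. Erosion and dilation are

$$(E_sa)(y)=\min_{v\in\operatorname{supp}s}[a(y+v)-s(v)],\qquad (D_th)(x)=\max_{u\in\operatorname{supp}t}[h(x-u)+t(u)].$$

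Both are increasing, and both commute with translations and with the addition of constants. The *cascade* is $\Psi_{s,t}=D_tE_s$. The opening is $\Psi_{t,t}$, and it satisfies $\Psi_{t,t}(a)\le a$. We write $h=E_sa$ for the hidden layer and $d=D_th$ for the output.

We assume that both supports lie in a cube $W$, and that the learner knows a *window* $V=\{-R,\dots,R\}^m\supseteq W-W$, with $R\ge1$. Put $kV=\{-kR,\dots,kR\}^m$ and $n=|3V|$, so that $n\ge7$.

Translating $s$ and $t$ by the same vector, or adding the same constant to both, does not change the cascade. Let $\prec$ be the lexicographic order. By moving the last maximizer of $t$ to the origin, we may always assume

$$t(0)=0,\qquad t\le0,\qquad t(u)<0\ \text{ for }u\succ0. \tag{2.1}$$

In particular $0\in W\subseteq V$.

We call a stationary random image *regular* if it has the following properties. Here $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

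**(R1)** Each pixel has a log-concave density $f$.

**(R2)** The pixels in $3V$ have a joint density $\varphi$ such that, for all $b,b'\in\mathbb R^{3V}$ and all constants $c\ge0$,
$$\varphi(b)\,\varphi(b'+c)\le\varphi(b\vee b')\,\varphi((b\wedge b')+c).$$

**(R3)** For $y\notin V$, any event determined by the pixels in $W$ and any event determined by those in $W+y$ have covariance at most $1/(16n^2)$.

Condition (R2) says that $-\ln\varphi$ is translation-submodular in the sense of Murota [19]. It holds whenever $-\ln\varphi$ is a sum of convex functions of single pixels and of differences of two pixels. Indeed, for each summand the two arguments on the right lie between those on the left and have the same sum.

The first example is *log-concave white noise*, whose pixels are independent with a common log-concave density, such as the Gaussian, uniform or logistic density. It is regular for every window $V\supseteq W-W$.

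A correlated example is the *attractive Gaussian Markov field*. This is the centered Gaussian field with covariance $(I-K)^{-1}=\sum_jK^j$, where $K$ is a symmetric nonnegative convolution kernel of finite range and total mass less than 1. The inverse covariance of the pixels in $3V$ is $I-K'$, where $K'$ is the first-return kernel to $3V$ of the killed random walk $K$. Since $K'$ is nonnegative with row sums at most 1, the function $-\ln\varphi$ has the form just described.

To check (R3) for this field, recall that the maximal correlation of two jointly Gaussian vectors is attained by linear functions [16]. The covariance operator is at least $I/2$, and its entries decay exponentially. Hence (R3) holds once $R$ exceeds both twice the side of $W$ and a constant depending on $K$.

Our rules commute with increasing affine changes of the gray scale. In proofs we may therefore assume that $f$ has median 0 and $f(0)=1/2$. Let $F$ be its distribution function. The function $f\circ F^{-1}$ is concave, because its derivative is $(\ln f)'\circ F^{-1}$. It is nonnegative and equals $1/2$ at $1/2$. Consequently

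$$\min(F,1-F)\le f\le1,\qquad \max\{F(-u),\,1-F(u)\}\le\tfrac12e^{-u}\quad(u\ge0). \tag{2.2}$$

We will use the *four functions theorem* [1], [14]. If nonnegative measurable functions on $\mathbb R^k$ satisfy $f_1(b)f_2(b')\le f_3(b\vee b')f_4(b\wedge b')$ for all $b,b'$, then $\int f_1\int f_2\le\int f_3\int f_4$.

An algorithm *learns in polynomial time* if, from independent input–output pairs, it produces with probability at least $1-\delta$ a predictor that errs on a fresh input with probability at most $\varepsilon$. Both training and prediction must take time polynomial in the network size, $1/\varepsilon$ and $1/\delta$. Our rules only add, subtract and compare gray values, and we count these operations at unit cost. In the lower bounds, learners are ordinary randomized algorithms that read polynomially many bits of each number.

## 3. The theory of peaks

A pixel $x$ is a *peak* of $d$ if $d(x+v)\le d(x)$ for every $v\in V$, with strict inequality when $v\succ0$. At a peak, the hidden layer can be read from the output.

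**Lemma 1.** *(i) If $x$ is a peak, then $d(x)=h(x)$. Hence, for all $v$,*
$$a(x+v)-d(x)\ge s(v),\qquad d(x+v)-d(x)\ge t(v).$$
*(ii) If $h(x+y)<h(x)$ for all $y\in2V\setminus\{0\}$, then $x$ is a peak.*

**Proof.** Since $t(0)=0$, we have $d\ge h$.

(i) Choose $u$ with $d(x)=h(x-u)+t(u)$. Then $d(x-u)\ge d(x)-t(u)\ge d(x)$. As $x$ is a peak, $t(u)=0$ and $-u\preceq0$. By (2.1) also $u\preceq0$, so $u=0$. The two inequalities now follow from the definitions of $h$ and $d$.

(ii) Let $v\in V$ and write $d(x+v)=h(x+v-u)+t(u)$. If $u\ne v$, this is less than $h(x)\le d(x)$. If $u=v$, it equals $h(x)+t(v)$. This is at most $d(x)$, and strictly less when $v\succ0$. □

Peaks are a biased sample of the hidden layer, so a weight that matters at typical pixels might never show itself at a peak. The rest of this section rules that out. We assume throughout that $a$ is regular, and we identify $a$ with its restriction to $3V$.

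A measurable set $G\subseteq\mathbb R^{3V}$ is *decreasing* if $b'\le b\in G$ implies $b'\in G$. Put
$$S(\lambda)=\Pr(h(0)>\lambda),\qquad \Omega=\{b:b\ge s\},\qquad \Omega_z=\{b\in\Omega:b(z)=s(z)\}$$
for $z\in\operatorname{supp}s$. When $S(\lambda)>0$, define

$$\mu_\lambda(G)=\frac1{S(\lambda)}\int_{\Omega\cap G}\varphi(b+\lambda)\,db,\qquad
\nu_\lambda(G)=\frac1{S(\lambda)}\sum_z\int_{\Omega_z\cap G}\varphi(b+\lambda)\,db,$$

where an integral over $\Omega_z$ is taken in the coordinates other than $z$. Thus $\mu_\lambda$ is the law of $a-\lambda$ given $h(0)>\lambda$. Splitting according to the pixel $z$ that attains the minimum in $h(0)$ gives

$$\Pr\big(h(0)\in d\lambda,\ a-h(0)\in G\big)=S(\lambda)\,\nu_\lambda(G)\,d\lambda. \tag{3.1}$$

**Lemma 2.** *Let $G,G'$ be decreasing, $\lambda\le\lambda'$ and $S(\lambda')>0$. Then*
$$\mu_{\lambda'}(G\cap G')\ge\mu_\lambda(G)\,\mu_{\lambda'}(G'),\qquad \nu_{\lambda'}(G\cap G')\ge\nu_\lambda(G)\,\mu_{\lambda'}(G').$$
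*In particular, $\mu_\lambda(G)$ and $\nu_\lambda(G)$ are nondecreasing in $\lambda$.*

**Proof.** By (R2),
$$\varphi(b+\lambda)\,\varphi(b'+\lambda')\le\varphi((b\vee b')+\lambda)\,\varphi((b\wedge b')+\lambda').$$
If $b\in\Omega\cap G$ and $b'\in\Omega\cap G'$, then $b\vee b'\in\Omega$ and $b\wedge b'\in\Omega\cap G\cap G'$. Apply the four functions theorem to the densities restricted to these four sets, and divide by $S(\lambda)S(\lambda')$. This gives the first inequality.

If moreover $b\in\Omega_z$, then $b\wedge b'\in\Omega_z$ and $(b\vee b')(z)=b'(z)$. Fix the value $b'(z)$ and apply the theorem in the remaining coordinates. Integrating over $b'(z)$ and summing over $z$ gives the second inequality. For the last assertion take $G'=\mathbb R^{3V}$. □

Fix $\theta$ with $S(\theta)=1/(4n)$, and consider the decreasing set
$$J=\{b:(E_sb)(y)<0\text{ for all }y\in2V\setminus\{0\}\}.$$
Neighboring hidden nodes may share almost all their inputs, so high values of $h$ come in clumps. We show that, whatever the template, a clump is often a single point. The proof uses the familiar device of marking a clump by an extreme point [2], once from each side.

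**Lemma 3.** $\mu_\theta(J)\ge1/(4n^2)$.

**Proof.** Let $Y=\{y:h(y)>\theta\}$. For $y\notin V$, (R3) gives
$$\Pr(0\in Y,\ y\in Y)\le S(\theta)^2+\frac1{16n^2}=\frac{S(\theta)}{2n}.$$
So with probability at least $S(\theta)/2$, the set $Y$ contains 0 and misses $3V\setminus V$. On this event let $y$ be the last point of $Y\cap V$. Then $Y$ has no later point in $y+2V$. By stationarity and a union bound over $y\in V$,
$$\Pr\big(0\in Y,\text{ and no }y\in2V\text{ with }y\succ0\text{ lies in }Y\big)\ge\frac{S(\theta)}{2n}.$$

Define $J^+$ and $J^-$ like $J$, using only $y\succ0$ and only $y\prec0$, respectively. Since $h(y)$ has no atoms, we have shown that $\mu_\theta(J^+)\ge1/(2n)$. Reversing the order gives the same bound for $J^-$. Now apply Lemma 2 to $J=J^+\cap J^-$. □

The next lemma is the key to convergence. A decreasing event that is common at typical pixels also occurs at peaks, with only a polynomial loss in probability.

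**Lemma 4.** *Let $G$ be decreasing and $\Pr(a-h(0)\in G)\ge p>0$. Then*
$$\Pr\big(0\text{ is a peak and }a-h(0)\in G\big)\ge\frac{p}{800\,n^5\ln(n/p)}.$$

**Proof.** Let $p_+=\int_\theta^\infty S(\lambda)\nu_\lambda(G)\,d\lambda$, the integral being restricted to $S>0$. For $\lambda\ge\theta$, Lemmas 2 and 3 give
$$\nu_\lambda(G\cap J)\ge\nu_\lambda(G)\,\mu_\lambda(J)\ge\frac{\nu_\lambda(G)}{4n^2}.$$
If $a-h(0)\in J$, then 0 is a peak by Lemma 1(ii). So by (3.1) the probability in question is at least $p_+/(4n^2)$.

It remains to bound $p_+$ from below. Since $f\le1$, the density of $h(0)$ is at most $n$. Hence $\int_\theta^\infty S\ge S(\theta)^2/(2n)=1/(32n^3)$. Because $\nu_\lambda(G)$ is nondecreasing,
$$\nu_\lambda(G)\le\nu_\theta(G)\le32n^3p_+\qquad(\lambda\le\theta).$$

Let $s^*=\max s$. From $S(\theta)\le1-F(\theta+s^*)$ and (2.2) we get $\theta+s^*\le\ln(2n)$. Put $\theta_0=-s^*-\ln(n/p)$. Then $\theta-\theta_0\le3\ln(n/p)$, and
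$$\Pr(h(0)\le\theta_0)\le nF(\theta_0+s^*)\le p/2.$$
Splitting the integral of (3.1) at $\theta_0$ and $\theta$ gives
$$p\le p/2+96n^3\ln(n/p)\,p_++p_+.$$
Thus $p_+\ge p/(200n^3\ln(n/p))$, which proves the lemma. □

## 4. Examples of networks with learning

We treat five examples. The first two are invariant networks trained at their peaks. The third is the generalized opening, which needs a different method. The last two are lower bounds.

**Example 1. The Invariant Cascade with Learning.** The training data are $P$ pairs $(a^k,d^k)$, where $d^k=\Psi_{s,t}(a^k)$. Each pair is observed on a finite region containing $V$. The *peak rule* makes one pass through the data and keeps only the weights, which are $-\infty$ outside $V$.

```
set ŝ(v) = t̂(v) = +∞ for all v in V
for each training pair (a, d)
    for each x such that x + V is observed and x is a peak of d
        for each v in V
            ŝ(v) := min( ŝ(v), a(x+v) − d(x) )
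            t̂(v) := min( t̂(v), d(x+v) − d(x) )
```

**Theorem 1.** *Let $s,t$ be any templates supported in $W$, and let $0<\varepsilon,\delta<1$. Suppose that the inputs are independent copies of a regular random image, and that*
$$P\ge1600\,n^7\varepsilon^{-1}\ln(2n^3/\varepsilon)\,\ln(2n/\delta).$$
*Then with probability at least $1-\delta$, the peak rule returns templates such that, for a fresh input $a$ and every pixel $x$,*
$$\Pr\big(\Psi_{\hat s,\hat t}(a)(x)\ne\Psi_{s,t}(a)(x)\big)\le\varepsilon.$$

**Proof.** By Lemma 1, $\hat s\ge s$ and $\hat t\ge t$. Put $p=\varepsilon/(2n^2)$. For $v\in V$, let $Z$ be either $a(v)-h(0)$ or $d(v)-h(0)$. In terms of $b=a-h(0)$ these are $b(v)$ and $\Psi_{s,t}(b)(v)$. So $Z$ is an increasing function of $b$.

Let $r$ be the least number with $\Pr(Z\le r)\ge p$. Then $\Pr(Z<r)\le p$. Apply Lemma 4 to the decreasing set $\{Z\le r\}$. By the choice of $P$, except with probability $\delta/(2n)$ some training pair has a peak at 0 with $Z\le r$. At that peak $d(0)=h(0)$, so the corresponding weight becomes at most $r$. Therefore, with probability at least $1-\delta$, the final weights satisfy

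$$\Pr\big(a(v)-h(0)<\hat s(v)\big)\le p,\qquad \Pr\big(d(v)-h(0)<\hat t(v)\big)\le p\qquad(v\in V). \tag{4.1}$$

Fix such weights. By stationarity, a fresh input satisfies all the inequalities
$$a(y+v)-\hat s(v)\ge h(y),\qquad h(x-u)+\hat t(u)\le d(x)\qquad(y\in x+V;\ u,v\in V),$$
except with probability at most $(n^2+n)p\le\varepsilon$. The first family and $\hat s\ge s$ show that $E_{\hat s}a=h$ on $x+V$. The second family and $\hat t\ge t$ then show that $\Psi_{\hat s,\hat t}(a)(x)=d(x)$. □

For white noise, disjoint translates of $3V$ are independent. A single training image with $nP$ pixels is therefore enough.

**Example 2. The Invariant Opening with Learning.** Now let $s=t$. We discard $\hat s$ and use $\hat t$ in both layers. This is rule (1.3), and it never reads the input images.

For exact recovery we borrow the thresholding step of [9]. Suppose that a number $T\le0$ is known such that all finite weights of the normalized template lie in $[T,0]$. Put $w(v)=\hat t(v)$ if $\hat t(v)\ge T$, and $w(v)=-\infty$ otherwise.

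**Theorem 2.** *Let $s=t$, normalized by (2.1), and let the inputs be independent and identically distributed.*

*(i) Under the hypotheses of Theorem 1, its conclusion holds for the opening $\Psi_{\hat t,\hat t}$.*

*(ii) If the inputs are regular and $\varphi$ is everywhere positive, then almost surely $w=t$ from some finite stage onward.*

*(iii) Suppose that the inputs are logistic white noise of scale $\tau\ge|T|$. Alternatively, suppose that $t$ is flat, $T=0$, and the pixels are independent with any common atomless law. Then $w=t$ with probability at least $1-\delta$ once*
$$P\ge2400\,n^6\ln(3n^2)\ln(n/\delta).$$

**Proof.** (i) Since $d\le a$, we have $t\le\hat t\le\hat s$. So (4.1) remains true with $\hat t$ in place of $\hat s$, and the proof of Theorem 1 applies.

(ii) For $v\in V$, let $G_v=\{b:b(v)\le t(v)\}$ if $v\in\operatorname{supp}t$, and $G_v=\{b:b(v)<T\}$ otherwise. Since $t\le\hat t\le\hat s$, one peak at 0 with $a-h(0)\in G_v$ makes $w(v)=t(v)$ permanently.

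Let $t'$ be $t$ with $v$ added to its support at weight $T$, if $v$ is not already there. Then $p_v=\Pr(a-h(0)\in G_v)$ is the probability that $v$ attains the minimum in $(E_{t'}a)(0)$. This is positive when $\varphi>0$. By Lemma 4, the required peak eventually occurs.

(iii) The logistic law $F(u)=(1+e^{-u/\tau})^{-1}$ has hazard rate $F/\tau$, and $\ln F$ has slope at most $1/\tau$. Given that $(E_{t'}a)(0)=\lambda$, the pixel $v$ therefore attains the minimum with probability
$$\frac{F(\lambda+t'(v))}{\sum_zF(\lambda+t'(z))}\ge\frac1{en}.$$
So $p_v\ge1/(3n)$. Apply Lemma 4 and take a union bound over $v$.

For a flat template and $T=0$, both the peaks and $w$ depend only on the relative order of the input pixels. That order has the same distribution for every atomless law, so this case reduces to the logistic one. □

Once $w=t$, the network is correct on every image, random or not. Negating a regular image gives a regular image, so Theorems 1 and 2 have duals for dilation–erosion cascades and closings.

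**Example 3. The Generalized Opening with Learning.** A variant two-layer network with $N$ pixels and $M$ hidden nodes computes
$$h_j=\min_i\,(a_i-s_{ji}),\qquad d_x=\max_j\,(h_j+t_{jx}).$$
A weight of $-\infty$ means that the connection is absent, and every hidden or output node has at least one input. The case $s=t$ is the generalized opening of [9, Example 3]. We say that $t$ is in *general position* if, for all $i\ne x$, the differences $t_{ji}-t_{jx}$ are distinct as $j$ ranges over the nodes connected to both pixels. For any pattern of connections, this excludes only finitely many hyperplanes.

**Theorem 3.** *Generalized openings in general position can be learned in polynomial time on log-concave white noise. The predictor is a two-layer network of polynomial size, not necessarily an opening, and an error means that any of its $N$ outputs is wrong.*

We need two lemmas. A *two-layer function* of $b\in\mathbb R^N$ has the form
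$$g(b)=\max_{j\le M}\ \min_{i\in I_j}\,(b_i-c_{ji}),$$
with each $I_j$ nonempty. We call $b$ *tie-free* if the numbers $b_i-c_{ji}$ are distinct for distinct pairs $(j,i)$.

The *cover rule* learns $g$ from examples $(b^k,g(b^k))$, $k=1,\dots,P$. For each $k$ and $i$ it forms the group
$$K=\{l:b^l_i-g(b^l)=b^k_i-g(b^k)\}$$
and the hidden node
$$e_K(b)=\min_z\,(b_z-c_K(z)),\qquad c_K(z)=\min_{l\in K}\,(b^l_z-g(b^l)).$$
It discards $K$ if $e_K$ exceeds $g$ on some training input. It then covers $\{1,\dots,P\}$ greedily by the remaining groups, and returns the maximum $\hat g$ of the chosen nodes. The analysis uses greedy covering [13] and sample compression [17] in the standard way.

**Lemma 5.** *Let the inputs be independent, with any common distribution under which they are almost surely tie-free. Then $\hat g$ has at most $NM\ln P+1$ hidden nodes and recalls every example. If $P$ exceeds a fixed polynomial in $N,M,1/\beta$ and $\ln(1/\delta)$, then $\Pr(\hat g\ne g)\le\beta$ with probability at least $1-\delta$.*

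**Proof.** For each $k$ there is a pair $(j,i)$ with $g(b^k)=b^k_i-c_{ji}$. Consider the group $K$ formed from $k$ and $i$. For $l\in K$ we have $g(b^l)=b^l_i-c_{ji}$. Since $b^l$ is tie-free, node $j$ attains the maximum at $b^l$. Hence $c_K(z)\ge c_{jz}$ for all $z\in I_j$. It follows that $e_K\le g$ everywhere, so $K$ is not discarded.

These groups cover all the examples, and there are at most $NM$ of them. The greedy cover therefore uses at most $NM\ln P+1$ groups. Every node $e_K$ is at least $g$ on its own group, so recall is perfect.

Each node is determined by $N$ examples, one for each coordinate. Thus $\hat g$ is determined by a sequence of at most $\kappa=N\lceil NM\ln P+1\rceil$ examples. A fixed sequence of indices yields a function that has error above $\beta$, yet fits all the other examples, with probability at most $e^{-\beta(P-\kappa)}$. There are at most $2P^\kappa$ sequences, and a union bound finishes the proof. □

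If the finite weights $s_{ji}$ and $t_{jx}$ all receive independent continuous perturbations, any fixed input is almost surely tie-free for each output. Lemma 5 then learns the network under every input distribution.

An opening is different. The path from $a_x$ through any hidden node back to $d_x$ has total weight zero, so an example with $d_x=a_x$ does not identify the responsible node. The next lemma shows that on white noise the other examples suffice. Its idea, that a large monotone set has no bottleneck, is due to Ding and Mossel [11] for the discrete cube.

**Lemma 6.** *Let $b_1,\dots,b_N,\xi$ be independent with a common log-concave density, and let $g,\hat g$ be two-layer functions of $b$. If $\Pr(g<\xi)\ge\alpha>0$ and $\Pr(\hat g<\xi\le g)\ge\alpha$, then*
$$\Pr(\hat g<g<\xi)\ge\frac{\alpha^4}{128N}.$$

**Proof.** Choose $\theta_1,\theta_2$ with $\Pr(\xi>\theta_1)=\alpha/2$ and $\Pr(\xi>\theta_2)=\alpha/4$. By (2.2), $\theta_2-\theta_1\ge\alpha/4$. Put $\gamma=\Pr(\hat g<g\le\theta_2)$. The probability in question is at least $\gamma\alpha/4$, so it suffices to prove $\gamma\ge\alpha^3/(32N)$. We may assume $\gamma<\alpha/4$.

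The hypotheses give $\Pr(g<\theta_1)\ge\alpha/2$ and $\Pr(\hat g<\theta_1,\ \hat g<g)\ge\alpha/2$. Hence $\Pr(\hat g<\theta_1,\ g>\theta_2)\ge\alpha/4$. For each $\lambda\in[\theta_1,\theta_2]$, the disjoint sets
$$A=\{g<\lambda\},\qquad C=\{\hat g<\lambda\le g\}$$
therefore satisfy $-\operatorname{Cov}(1_A,1_C)=\Pr(A)\Pr(C)\ge\alpha^2/8$.

Let $b^{(i)}$ be $b$ with $b_i$ replaced by an independent copy $b_i'$. Let $A_i(u)$ and $C_i(u)$ be the conditional probabilities of $A$ and $C$ given $b_1,\dots,b_{i-1}$ and $b_i=u$. The martingale decomposition of the covariance gives
$$-\operatorname{Cov}(1_A,1_C)=\sum_i\mathbb E\big[(A_i(b_i)-A_i(b_i'))\,(C_i(b_i')-C_i(b_i));\ b_i<b_i'\big].$$
The first factor lies in $[0,1]$, since $A$ is decreasing. So the $i$th term is at most $\Pr(b_i<b_i',\ b\notin C,\ b^{(i)}\in C)$. On that event $\hat g(b)<\lambda$, and hence $b\in A$. Thus

$$\frac{\alpha^2}8\le\sum_i\Pr(b\in A,\ b^{(i)}\in C). \tag{4.2}$$

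Fix all coordinates except the $i$th, and regard $g,\hat g$ as nondecreasing functions of that coordinate. Suppose this line meets both $A$ and $C$, and put $\zeta=\min\{u:g(u)\ge\lambda\}$. Then $\hat g(\zeta)<g(\zeta)=\lambda$. On the line we have $A=(-\infty,\zeta)$ and $C\subseteq[\zeta,\infty)$. Its contribution to (4.2) is therefore at most $F(\zeta)(1-F(\zeta))\le f(\zeta)$.

Now integrate over $\lambda\in[\theta_1,\theta_2]$. Since $g$ is piecewise linear with slopes 0 and 1, the substitution $\lambda=g(u)$ bounds the contribution of the line by
$$\int f(u)\,1[\hat g(u)<g(u)\le\theta_2]\,du.$$
The average of this over the other coordinates is $\gamma$. Hence $(\alpha/4)(\alpha^2/8)\le N\gamma$. □

**Proof of Theorem 3.** Fix an output $x$. Put $\xi=a_x$, and let $b$ consist of the other pixels. If some hidden node is connected only to $x$, then $d_x=\xi$ always. Otherwise
$$d_x=\min(\xi,g(b)),\qquad g(b)=\max_j\min_{i\ne x}\big(b_i-(t_{ji}-t_{jx})\big),$$
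where $j$ ranges over the nodes connected to $x$, and $i$ over their other inputs. By general position, $b$ is almost surely tie-free.

Put $\alpha=\varepsilon/(3N)$ and $\beta=\alpha^4/(256N)$. If fewer than $2\alpha P$ examples have $d_x<a_x$, predict $a_x$. Otherwise run the cover rule on the pairs $(b,d_x)$ with $d_x<a_x$, and predict $\min(a_x,\hat g(b))$. This is again a two-layer function.

For a polynomial $P$, the observed frequency of $d_x<a_x$ is within $\alpha$ of its probability, except with probability $\delta/(2N)$. In the first case the error is then at most $3\alpha$.

In the second case $\Pr(g<\xi)\ge\alpha$. The selected examples are independent draws conditioned on $g<\xi$, and they are labeled by $g$. Lemma 5 gives $\Pr(\hat g\ne g,\ g<\xi)\le\beta$, except with probability $\delta/(2N)$. Lemma 6 then forces $\Pr(\hat g<\xi\le g)<\alpha$. Every prediction error lies in one of these two events, so the error is at most $2\alpha$. A union bound over $x$ completes the proof. □

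**Example 4. The Opening with Arbitrary Training Data.** The convergence theorems of [9] hold for every set of training inputs. We now show that an efficient rule for the opening cannot have this property unless NP = RP.

**Theorem 4.** *(i) Suppose that a randomized polynomial-time algorithm is given a window and any Boolean pairs produced by a flat invariant opening on $\mathbb Z$ with that window. The images equal 1 outside the window. Suppose that with high probability it returns an invariant template, flat or grayscale, whose opening recalls all the pairs and whose support has size polynomial in that of the window. Then* NP = RP.

*(ii) If flat invariant openings can be learned in polynomial time under every input distribution, with any form of predictor, then so can DNF formulas. The same holds for generalized openings with arbitrary connections whose finite weights are independent and uniform on $[-1/4,1/4]$.*

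The difficulty is that the learner sees the whole output image. A formula must be placed in the template so that it affects one output pixel and no other.

**Lemma 7.** *For all $N,M$ there are efficiently computable Boolean images $a^X$ on $\mathbb Z$, indexed by $X\subseteq\{1,\dots,N\}$, with the following property. For every monotone DNF $\Phi$ with $N$ variables and $M$ terms, there is a flat template whose opening $d$ of $a^X$ satisfies, for all $X$,*
$$d(0)=\Phi(X),\qquad d(y)=a^X(y)\quad(y\ne0).$$
*The support of the template and the zeros of the images lie within distance $O(NM)$ of the origin.*

**Proof of Lemma 7.** Let the terms be $\Gamma_1,\dots,\Gamma_M\subseteq\{1,\dots,N\}$. Put $c_j=j(N+1)$, $L=(M+1)(N+1)$ and $r_i=10^iL$ for $i=1,2,3$. The index $i$ is read cyclically. The support of the template is
$$B=B_0\cup\{r_1,r_2,r_3\},\qquad B_0=\bigcup_j\big(c_j+(\{0\}\cup\Gamma_j)\big)\subseteq[0,L].$$
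The zero set of $a^X$ is
$$H=(\{1,\dots,N\}\setminus X)\ \cup\ \{r_1-u:0\le u\le L,\ u\notin\{c_1,\dots,c_M\}\}\ \cup\ \{r_{i+1}-r_i:i=1,2,3\}.$$
It does not depend on $\Phi$. We have $d(y)=1$ exactly when $B+y-u$ misses $H$ for some $u\in B$.

Say that an integer has *type* $Y\in\{-2,\dots,2\}^3$ if it is within $2L$ of $\sum_iY_ir_i$. An integer has at most one type. Let $e_1,e_2,e_3$ be the unit vectors and $e_0=0$. Points of $B$ have types $e_0,\dots,e_3$, and points of $H$ have types $0$, $e_1$ or $e_{i+1}-e_i$. Each of these points is within $L$ of the corresponding sum.

First take $y=0$. The translate $B-r_i$ contains $r_{i+1}-r_i\in H$. If $u\in B_0$ is not one of the $c_j$, then $B-u$ contains $r_1-u\in H$. Finally, $(B-c_j)\cap H=\Gamma_j\setminus X$. Thus $d(0)=\Phi(X)$.

For $y\in H$ we have $d(y)=0$. Now let $y\notin H$ and $y\ne0$, and suppose that all three translates $B+y-r_i$ meet $H$. Then for each $i$ we can write $y=r_i-u+z$, with $u\in B\setminus\{r_i\}$ and $z\in H$. So $y$ has a type $Y$, and for each $i$,
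$$Y=e_i-e_j+Z,$$
where $j\in\{0,1,2,3\}\setminus\{i\}$ and $Z$ is the type of $z$. It follows that every $Y_i=1+Z_i$ is nonnegative, and that $Y_1+Y_2+Y_3\le2$. Hence some $Y_i$ is zero.

Whenever $Y_i=0$, we must have $Z=e_{i+1}-e_i$, so $Y=e_{i+1}-e_j$. Nonnegativity leaves only $j=i+1$ and $j=0$. The first choice gives $u=r_{i+1}$ and $z=r_{i+1}-r_i$, so $y=0$, which was excluded. Therefore $Y_i=0$ implies $Y=e_{i+1}$. But then $Y_{i+2}=0$, which in the same way implies $Y=e_i$. This contradiction shows that $d(y)=1$. □

**Proof of Theorem 4.** A DNF becomes monotone when negated literals are treated as new variables. Lemma 7 converts labeled examples of a monotone DNF into complete training pairs for an opening. This proves the first assertion of (ii).

For (i), let $w$ be a template that recalls these pairs. Its opening of $a^X$ is at least 1 at the origin exactly when there is $u\in\operatorname{supp}w$ such that
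$$a^X(v-u)-w(v)+w(u)\ge1\quad\text{for all }v\in\operatorname{supp}w.$$
Each inequality depends on at most one bit of $X$. So this condition is a DNF that fits the examples, and its size is polynomial in $N$ and $M$, whatever the number of examples. By Occam's razor [5], it has small error once the sample is polynomially large. Thus DNF formulas can be learned in polynomial time with DNF hypotheses. By a theorem of Alekhnovich et al. [3], this implies NP = RP.

For the second assertion of (ii), use the pixels $0,*,1,\dots,N$. Take one hidden node for each of the sets $\{i\}$ with $i\ne0$, for $\{0,*\}$, and for each $\{0\}\cup\Gamma_j$. Encode $X$ by $a_0=0$, $a_*=-1$, and $a_i=2$ or $-2$ according as $i\in X$ or not.

The singleton nodes give $d_i=a_i$ for $i\ne0$. The node $\{0,*\}$ contributes to $d_0$ a constant $c\in[-3/2,-1/2]$. The node $\{0\}\cup\Gamma_j$ contributes 0 if $\Gamma_j\subseteq X$, and at most $-3/2$ otherwise. Hence $d_0=0$ if $\Phi(X)=1$, and $d_0=c$ if not. After drawing the two weights that determine $c$, we can again produce complete training pairs from the labels. □

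**Example 5. Networks with Three Layers.** We last consider variant networks made of a dilation layer, an erosion layer and one dilation output node. The weights are *$\sigma$-smoothed* if each finite weight has received an independent perturbation, uniform on $[-\sigma,\sigma]$. By Lemma 5, smoothed networks with two layers can be learned under every distribution.

For three layers we use the local pseudorandom generator assumption of [7], [8]. It also rules out polynomial-time learning of DNF [8], and hence the learners in Theorem 4(ii).

**Assumption A.** For every $c>1$ there are $k$ and $Q:\{0,1\}^k\to\{0,1\}$ with the following property. Choose $z\in\{0,1\}^\ell$ uniformly, and choose $\ell^c$ independent uniform ordered $k$-tuples of distinct indices. No randomized polynomial-time algorithm, given the tuples, distinguishes the bits $Q(z_{i_1},\dots,z_{i_k})$ from independent fair bits with advantage above $1/3$.

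**Theorem 5.** *Under Assumption A, no algorithm learns $\sigma$-smoothed three-layer variant networks on standard Gaussian white noise in time polynomial in their size, $1/\varepsilon$, $1/\delta$ and $1/\sigma$. This holds even if predictions within $\sigma$ of the output count as correct.*

Daniely, Srebro and Vardi [7] proved an analogous statement for ReLU networks. We follow their plan, and encode $Q$ as in [8]. The new ingredient is a way of hiding the secret weights using only maxima and minima.

**Proof.** Suppose that a learner exists. Put $\eta=\ell^{-3}$, $\sigma=\eta/10$, $\varepsilon=1/\ell$ and $\delta=1/100$. On networks with at most $\ell^3$ connections the learner uses at most $\ell^c$ examples, for some constant $c$. Take $k$ and $Q$ from Assumption A for the exponent $c+1$, and let $\ell$ be large.

The pixels form $k$ disjoint blocks $X_1,\dots,X_k\subseteq\{1,\dots,\ell\}$, each of size $\lfloor\ell/k\rfloor$. For $\pi\in\{0,1\}^k$ put
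$$U=\min_r\max_{i\in X_r}a_i,\qquad L=\max_r\max_{\substack{i,i'\in X_r\\ i\ne i'}}\min(a_i,a_{i'}),\qquad C_\pi=\max\{a_i:r\le k,\ i\in X_r,\ z_i\ne\pi_r\}.$$
With probability $1-o(1)$ over $z$, all these index sets are nonempty. The target is the smoothed version of
$$\max\Big(L,\ \min\big(U-2\eta,\ \min_{\pi:Q(\pi)=0}(C_\pi-\eta)\big)\Big).$$
Its first layer computes copies of the pixels, the block maxima and the $C_\pi$. Its second layer computes the minima, and its third the outer maximum. Smoothing changes the total weight of each path by at most $3\sigma$.

Let $\tilde L$ and $\tilde U$ be the perturbed versions of $L$ and $U-2\eta$, including their weights into the output. Neither depends on $z$. Let $i_r$ be the brightest pixel of block $r$, and put $\pi^*=(z_{i_1},\dots,z_{i_k})$. Then $C_{\pi^*}\le L$, while $C_\pi\ge U$ for every $\pi\ne\pi^*$. Since $\eta>6\sigma$, the perturbed output is exactly

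$$\tilde L\ \text{ if }Q(\pi^*)=0,\qquad\qquad\max(\tilde L,\tilde U)\ \text{ if }Q(\pi^*)=1. \tag{4.3}$$

We now build a distinguisher. Of the $\ell^{c+1}$ given tuples, keep those in $X_1\times\dots\times X_k$. With probability $1-o(1)$, more than $\ell^c$ remain. Draw once the perturbations that define $\tilde L$ and $\tilde U$. For each of the first $\ell^c$ remaining tuples $(i_1,\dots,i_k)$, draw a Gaussian image and swap the brightest pixel of block $r$ into position $i_r$. The result is again Gaussian white noise. Label it by (4.3), using the given bit for $Q(\pi^*)$. If the bits come from $Q$, these are correctly distributed examples of the smoothed target. Run the learner on them, stopping it at its time bound.

The $k$ brightest pixels lie in different blocks with probability at least $k!/k^k$. Some two pixels are within $3\eta$ of each other with probability $O(1/\ell)$. So the event $\mathcal E=\{U-L\ge3\eta\}$ has probability bounded below by a positive constant. It is invariant under permutations within blocks.

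Use one further tuple to draw a test image conditioned on $\mathcal E$. On this event $\tilde U-\tilde L\ge4\sigma$, so a prediction within $\sigma$ determines the bit in (4.3). If the bits come from $Q$, we predict the test bit with probability at least $0.99-o(1)$. If they are fair bits, we do so with probability at most $1/2$. This contradicts Assumption A. □

**Some general remarks.** The bounds in Theorems 1 and 2 involve no gap between weights and no condition on the shape of the support. Flat, disconnected and nearly degenerate templates are all covered. This uniformity comes from Lemma 3, which uses translation invariance in place of any property of the template.

We have not analyzed the particular rule of [10]. The positive theorems concern new rules, while Theorem 4 applies to every efficient rule. The positive theorems also require exact outputs and continuously distributed training pixels. We have not tried to optimize their exponents, and we report no experiments.

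## 5. Conclusions

The convergence question for the opening network has two answers. On arbitrary training data there is no efficient counterpart of the single-layer perfect recall theorem, unless NP = RP. On regular random images, a one-pass rule learns every invariant opening at a polynomial rate, and on suitable white noise it finds the template exactly. For variant networks with independently smoothed weights, Assumption A places the limit of efficient learning at two layers.

Three questions remain. The first is whether Theorem 3 holds without general position. The second is whether the peak rule can be made to tolerate noise in the outputs. The third concerns longer invariant cascades, such as an opening followed by a closing, whose learnability on random images is not decided by Theorem 5.

## References

[1] R. Ahlswede and D. Daykin, An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrsch. Verw. Gebiete*, vol. 43, pp. 183–185, 1978.

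[2] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, New York: Springer-Verlag, 1989.

[3] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi, The complexity of properly learning simple concept classes, *J. Comput. System Sci.*, vol. 74, pp. 16–34, 2008.

[4] T. Aouad and H. Talbot, Binary morphological neural network, *Proc. IEEE Int. Conf. Image Processing*, pp. 3276–3280, 2022.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Occam's razor, *Inform. Process. Lett.*, vol. 24, pp. 377–380, 1987.

[6] S. Blusseau, Training morphological neural networks with gradient descent: some theoretical insights, arXiv:2403.12975, 2024.

[7] A. Daniely, N. Srebro, and G. Vardi, Computational complexity of learning neural networks: smoothness and degeneracy, *Adv. Neural Inform. Process. Systems*, vol. 36, pp. 76272–76297, 2023.

[8] A. Daniely and G. Vardi, From local pseudorandom generators to hardness of learning, *Proc. Conf. Learning Theory*, 2021.

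[9] J. Davidson and F. Hummer, Morphology neural networks: an introduction with applications, *Circuits Systems Signal Process.*, vol. 12, pp. 177–210, 1993.

[10] J. Davidson and K. Sun, Opening template learning in morphological neural nets, *Heuristics, The Journal of Knowledge Engineering*, vol. 5, no. 2, pp. 28–36, 1992.

[11] J. Ding and E. Mossel, Mixing under monotone censoring, *Electron. Commun. Probab.*, vol. 19, 2014.

[12] K. Fotopoulos and P. Maragos, Correlational training of morphological neural networks, arXiv:2610.11740, 2026.

[13] D. Haussler, Quantifying inductive bias: AI learning algorithms and Valiant's learning framework, *Artificial Intelligence*, vol. 36, pp. 177–221, 1988.

[14] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *J. Multivariate Anal.*, vol. 10, pp. 467–498, 1980.

[15] A. Kirszenberg, G. Tochon, É. Puybareau, and J. Angulo, Going beyond p-convolutions to learn grayscale morphological operators, *Proc. Discrete Geometry and Mathematical Morphology*, pp. 470–482, 2021.

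[16] A. Kolmogorov and Yu. Rozanov, On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.*, vol. 5, pp. 204–208, 1960.

[17] N. Littlestone and M. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz, 1986.

[18] J. Masci, J. Angulo, and J. Schmidhuber, A learning framework for morphological operators using counter-harmonic mean, *Proc. Int. Symp. Mathematical Morphology*, 2013.

[19] K. Murota, *Discrete Convex Analysis*, Philadelphia: SIAM, 2003.

[20] J. Villarrubia, Algorithms for scanned probe microscope image simulation, surface reconstruction, and tip estimation, *J. Res. Natl. Inst. Stand. Technol.*, vol. 102, pp. 425–454, 1997.
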